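\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\osc}{osc}

\title{Leadership control under common influencer assumption:\\ a dichotomy for the steering time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider time-delayed Hegselmann-Krause type models in which any two agents have a common influencer. We ask how long one well-chosen agent needs to steer the group from any initial state close to any target. All opinions, the leader's included, stay in a compact convex set, and the influence functions are drawn from a fixed finite family of positive, bounded, locally Lipschitz functions. For $N$ agents and delays at most $\tau$, the worst-case time obeys a dichotomy. If the functions are proportional on the diagonal, it is exactly of order $N^{3/2}+N\tau$. Otherwise it is $(1+\tau)N^{\Theta(\log\log N)}$, and polynomial time requires polynomially many leaders. The main tool is an exponential change of variable. For influence functions that are constant on the diagonal, it also shows that the model and its linearization have the same consensus time on every network, up to a factor independent of the graph, the delays, $N$ and the dimension.
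\end{abstract}

\section{Introduction}
Two questions run through the theory of multiagent systems: whether a group organizes itself, and whether it can be guided by acting on a few of its members. In opinion formation, both are usually posed for the Hegselmann-Krause model \cite{HK} and its variants.

Since information takes time to travel, much attention has been given to time-delayed interactions. Consensus is known to hold without smallness conditions on the delays, see \cite{Moreau} for linear systems and \cite{Has,CP} for nonlinear ones. For recent results on rooted graphs, see \cite{CiCoP}. Control through a leader was studied in \cite{WCB} and, with delays, in \cite{PP}, while \cite{CCP} obtains rates independent of the population size for a leader-follower model. In these three works the leaders are heard by every follower. For linear systems on a given graph there is a large literature on the choice of the leaders, see, for instance, \cite{PSFS,DCJ,Hunt}.

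Cicolani, Ouahab and Pignotti \cite{COP} treat two situations. If any two agents have a common influencer, they prove consensus. If instead there is a controlled leader heard by everybody, they prove that the group can be steered to any target. For fixed delays, both estimates give a time of order $N$. In this paper, we connect the two situations: we assume only the existence of common influencers, and we determine how fast the group can be steered by its own members.

Let $V=\{1,\dots,N\}$, $N\ge3$, and let $x_i(t)\in\R^d$ denote the opinion of agent $i$. The model of \cite{COP} is
\begin{equation}\label{model}
\frac{d}{dt}x_i(t)=\frac1{N-1}\sum_{j}\chi_{ij}\,\psi_{ij}\big(x_i(t),x_j(t-\tau_{ij})\big)\big(x_j(t-\tau_{ij})-x_i(t)\big),\quad t>0 .
\end{equation}
Here $\chi_{ij}=1$ if $i$ hears $j$, $\chi_{ij}=0$ otherwise, and $\chi_{ii}=0$. The delays satisfy $0\le\tau_{ij}\le\tau$. Throughout, an \emph{influence function} $\psi_{ij}:\R^d\times\R^d\to\R$ is positive, bounded and locally Lipschitz. The initial data are continuous functions $x_i^0:[-\tau,0]\to\Omega$, where the opinion space $\Omega\subset\R^d$ is compact and convex, with diameter $R>0$. Well-posedness is classical, see \cite{Hale}. The common influencer assumption reads as follows.

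\medskip
\textbf{(CI)} Any two agents $i,j$ hear a common agent $k$, that is, $\chi_{ik}=\chi_{jk}=1$.
\medskip

In \cite{COP} it is also required that $\tau_{ik}=\tau_{jk}$. Our upper bounds do not need this, and our examples have equal delays. So, the results hold for either version.

Given a set $S\subset V$ of \emph{leaders}, we replace the equation of each $k\in S$ by $\frac d{dt}x_k=u_k$. A measurable control is \emph{admissible} if $|u_k|\le M$, for a fixed $M>0$, and the leaders remain in $\Omega$.

\begin{Definition}\label{steer}
The steering time $\T(S)$ is the infimum of the times $T\ge0$ with the following property: for all initial data and every target $\bar x\in\Omega$, some admissible control gives $|x_i(T)-\bar x|\le R/4$ for all $i\in V$.
\end{Definition}

Thus the same leaders must serve for all data and targets. The tolerance $R/4$ is only a normalization, since our upper bounds are exponential decay estimates.

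Under {\bf (CI)} the graph has a root, so it is not surprising that one agent can steer the group eventually. How long this takes turns out to depend on a property that plays no role in the consensus theorem of \cite{COP}. Fix $x^\circ\in\Omega$ and set $w_{ij}:=\psi_{ij}(x^\circ,x^\circ)$.

\medskip
\textbf{(P)} There are functions $\theta_i$ such that $\psi_{ij}(x,x)=w_{ij}\theta_i(x)$ for all $x\in\Omega$ and $i,j\in V$.
\medskip

In words, the relative trust that an agent gives to sources agreeing with it does not depend on the shared opinion. This is so if all pairs use the same influence function. It holds with $\theta_i\equiv1$ if each $\psi_{ij}(x,y)$ depends only on $x-y$.

Our main result, Theorem \ref{main}, concerns the worst case over all systems satisfying {\bf (CI)} with influence functions in a given finite family. If their restrictions to the diagonal are proportional, the best single leader needs a time of order
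$$N^{3/2}+N\tau .$$
If two of them are not proportional, it needs a time
$$(1+\tau)\,N^{\Theta(\log\log N)},$$
although, for fixed delays, the systems showing this reach consensus by themselves in time $O(N)$. For one leader we determine this exponent up to a factor $2+o(1)$. For $m$ leaders with $(\log_2N)^2\le m=N^{o(1)}$ we determine it asymptotically.

On the way we prove two results that need no assumption on the graph. Under {\bf (P)} with $\theta_i\equiv1$, system \eqref{model} and its linearization have comparable consensus times, uniformly in the graph, the delays, $N$ and $d$. Under {\bf (P)}, a group that halves its diameter in time $T$ can be steered by one of its members in time $R/M+O(NT)$.

Section \ref{Prel} contains the exponential change of variable and two barrier lemmas. Arbitrary networks are treated in Section \ref{any}. Section \ref{one} deals with one leader under {\bf (CI)} and {\bf (P)}, and Section \ref{two} with the case in which {\bf (P)} fails. The dichotomy is assembled in Section \ref{dich}.

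\section{Preliminaries}\label{Prel}
We fix positive constants $\psi_0,K,L$ such that, for all $i,j\in V$ and $x,y\in\Omega$,
\begin{equation}\label{const}
\psi_0\le\psi_{ij}(x,y)\le K,\qquad|\psi_{ij}(x,y)-\psi_{ij}(x,x)|\le L|x-y|,
\end{equation}
and we set $\lambda:=L^2/\psi_0^2$. Under {\bf (P)} we have $\theta_i\ge\psi_0/K$. The uncontrolled system corresponds to $S=\emptyset$. We begin with the usual comparison principle.

\begin{Lemma}\label{comp}
Let $c_{ij}(t)\ge0$ and let $z_i$, $i\in V$, be continuous real functions on $[s-\tau,\infty)$. Suppose that, for $i\notin S$ and $t>s$, $z_i$ is differentiable and
$$\frac d{dt}z_i(t)\le\sum_jc_{ij}(t)\big(z_j(t-\tau_{ij})-z_i(t)\big).$$
If all $z_i$ are nonpositive on $[s-\tau,s]$, and $z_k\le0$ at all times for $k\in S$, then all $z_i$ are nonpositive on $[s-\tau,\infty)$.
\end{Lemma}
\begin{proof}
Let $\epsilon>0$ and suppose that $t$ is the first time at which $z_i(t)=\epsilon(1+t-s+\tau)$ for some $i$. Then $t>s$, $i\notin S$ and $\frac d{dt}z_i(t)\ge\epsilon$. But $z_j(t-\tau_{ij})\le z_i(t)$ for all $j$, so $\frac d{dt}z_i(t)\le0$. Hence there is no such time, and we let $\epsilon\to0$.
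\end{proof}

\begin{Remark}\label{inv}
Apply Lemma \ref{comp} to affine functions of the $x_i$. It follows that a closed convex set containing all opinions on $[s-\tau,s]$, and the leaders at later times, contains all opinions at later times. In particular, solutions stay in $\Omega$ under admissible controls.
\end{Remark}

The next lemma is the key to both our upper and lower bounds. It removes the dependence of the weights on the delayed opinions.

\begin{Lemma}\label{CH}
Let $F=e^g$, where $g(x)-\lambda|x|^2$ is affine. For any solution with admissible control, the functions $z_i(t)=F(x_i(t))$ satisfy
\begin{equation}\label{sub}
\frac d{dt}z_i(t)\le\frac1{N-1}\sum_j\chi_{ij}\,\psi_{ij}\big(x_i(t),x_i(t)\big)\big(z_j(t-\tau_{ij})-z_i(t)\big),\quad i\notin S,\ t>0.
\end{equation}
\end{Lemma}
\begin{proof}
It suffices to prove that, for $x,y\in\Omega$,
\begin{equation}\label{point}
\psi_{ij}(x,y)\langle\nabla F(x),y-x\rangle\le\psi_{ij}(x,x)\big(F(y)-F(x)\big).
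\end{equation}
Put $\mu=\psi_{ij}(x,y)/\psi_{ij}(x,x)$, $p=\langle\nabla g(x),y-x\rangle$ and $q=\lambda|y-x|^2$. Since $g(y)=g(x)+p+q$, inequality \eqref{point} reads $\mu p\le e^{p+q}-1$. By \eqref{const},
$$\ln\mu-1+\frac1\mu\le\frac{(\mu-1)^2}\mu=\frac{\big(\psi_{ij}(x,y)-\psi_{ij}(x,x)\big)^2}{\psi_{ij}(x,y)\,\psi_{ij}(x,x)}\le q .$$
The exponential lies above its tangent at $\ln\mu$. Therefore
$$e^{p+q}\ge\mu(1+p+q-\ln\mu)\ge\mu p+1 .\qedhere$$
\end{proof}

\begin{Remark}
Absorbing a quadratic term by an exponential is the idea of the Hopf-Cole transformation \cite{Hopf,Cole}. Here it works for vector-valued opinions of any size, because each interaction is parallel to the increment $y-x$.
\end{Remark}

Given numbers $q_{ij}\ge0$ and $\phi\in\R^V$, we write
$$(Q\phi)_i:=\sum_jq_{ij}(\phi_j-\phi_i),\qquad\osc\phi:=\max_i\phi_i-\min_i\phi_i .$$
Being the generator of a finite Markov chain, $Q$ has an \emph{invariant vector}, that is, a probability vector $\pi$ with $\pi\cdot Q\phi=0$ for all $\phi$. Part (i) of the following lemma is the classical estimate for scrambling matrices (cf. \cite{Hajnal}).

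\begin{Lemma}\label{Poisson}
(i) If $\sum_l\min\{q_{il},q_{jl}\}\ge1/C$ for all $i,j$, then
\begin{equation}\label{osc}
\osc\phi\le C\osc(Q\phi)\quad\mbox{for all }\phi\in\R^V .
\end{equation}
(ii) If \eqref{osc} holds and $g\in\R^V$, there is $\phi$ such that $(Q\phi)_i=g_i-\pi\cdot g$ and $0\le\phi_i\le C\osc g$ for all $i$.
\end{Lemma}
\begin{proof}
If $\phi$ is maximal at $i$ and minimal at $j$, then
$$(Q\phi)_j-(Q\phi)_i\ge\sum_l\min\{q_{il},q_{jl}\}\big((\phi_l-\phi_j)+(\phi_i-\phi_l)\big),$$
which gives (i). By \eqref{osc}, the kernel of $Q$ consists of the constants. So, its range is the whole hyperplane orthogonal to $\pi$. Solve the equation in (ii), normalize $\min\phi=0$ and use \eqref{osc}.
\end{proof}

Unless stated otherwise, from now on
\begin{equation}\label{q}
q_{ij}:=\frac{\chi_{ij}w_{ij}}{N-1},\qquad\sigma_i:=\sum_jq_{ij}\tau_{ij}.
\end{equation}
All our upper bounds use the control of \cite{COP}, which we call the \emph{direct strategy}: each leader moves straight to $\bar x$ with speed $M$ and stops there. We set $t_0:=R/M+\tau$.

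\begin{Lemma}\label{upper}
Assume {\bf (P)}. Let $k\in V$ and $\gamma>0$, with $\gamma\tau\le1$. Suppose that $b\in\R^V$ satisfies $b_k=0$ and
\begin{equation}\label{barup}
1\le b_i\le2,\qquad(Qb)_i\le-\gamma\Big(\frac{2K}{\psi_0}+4\sigma_i\Big),\qquad i\ne k .
\end{equation}
Then, for all initial data and targets, the direct strategy with $S=\{k\}$ gives
\begin{equation}\label{decay}
|x_i(t)-\bar x|^2\le2R^2e^{\lambda R^2}e^{-\gamma(t-t_0)},\qquad i\in V,\ t\ge t_0 .
\end{equation}
In particular, $\T(\{k\})\le t_0+(\lambda R^2+\ln32)/\gamma$.
\end{Lemma}
\begin{proof}
Let $z_i=e^{\lambda|x_i-\bar x|^2}-1$. It satisfies \eqref{sub}, whose coefficients are $c_{ij}(t)=\theta_i(x_i(t))q_{ij}$. Let $Z_i(t)=(e^{\lambda R^2}-1)b_ie^{-\gamma(t-t_0)}$. Since $e^s-1\le2s$ on $[0,1]$, for $i\ne k$ we have
$$\sum_jc_{ij}\big(b_je^{\gamma\tau_{ij}}-b_i\big)\le\theta_i\big((Qb)_i+4\gamma\sigma_i\big)\le-2\gamma\le-\gamma b_i .$$
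So, $Z$ satisfies the inequality opposite to \eqref{sub}. Moreover, $z_k=Z_k=0$ for $t\ge t_0-\tau$, and $z_i\le Z_i$ on $[t_0-\tau,t_0]$. Lemma \ref{comp} gives $z_i\le Z_i$ for $t\ge t_0$. We conclude using $s\le e^s-1\le se^s$ for $s\ge0$.
\end{proof}

Finally, we need a barrier that no control can cross.

\begin{Lemma}\label{lower}
Let $\tau_{ij}=\tau$ for all $i,j$, and let $S\ne V$. Take $x_*\in\Omega$ and $0<\rho\le R/4$, and set
\begin{equation}\label{Delta}
\Delta:=\frac{\lambda\rho^2}{e^{\lambda R^2}-1}.
\end{equation}
Let $b\in[0,\Delta/2]^V$ and $\varepsilon>0$, with $\varepsilon\tau<\Delta/4$. Suppose that
\begin{equation}\label{barlow}
\sum_j\chi_{ij}\psi_{ij}(x,x)\big(b_j-b_i+\mathbf 1_S(j)\big)<\varepsilon\Big(N-1+\tau\sum_j\chi_{ij}\psi_{ij}(x,x)\Big)
\end{equation}
for all $i\notin S$ and all $x\in\Omega$ with $|x-x_*|\le\rho$. Then $\T(S)\ge\Delta/(4\varepsilon)$.
\end{Lemma}
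\begin{proof}
Take the data $x_i^0\equiv x_*$, a target with $|\bar x-x_*|\ge R/2$, and any admissible control. Put
$$z_i(t)=\frac{e^{\lambda|x_i(t)-x_*|^2}-1}{e^{\lambda R^2}-1}\in[0,1],\qquad Z_i(t)=\frac\Delta4+b_i+\varepsilon t .$$
On $[-\tau,\Delta/(4\varepsilon)]$ we have $0<Z_i\le\Delta$. We claim that $z_i<Z_i$ on this interval for all $i\notin S$. Otherwise, let $t>0$ be the first time at which $z_i(t)=Z_i(t)$ for some $i\notin S$. Then $\frac d{dt}z_i(t)\ge\varepsilon$ and $|x_i(t)-x_*|\le\rho$. For every $j$ we have $z_j(t-\tau)\le Z_j(t-\tau)+\mathbf 1_S(j)$, so
$$z_j(t-\tau)-z_i(t)\le b_j-b_i+\mathbf 1_S(j)-\varepsilon\tau .$$
Now \eqref{sub} and \eqref{barlow} give $\frac d{dt}z_i(t)<\varepsilon$, a contradiction. Hence, up to time $\Delta/(4\varepsilon)$, every $i\notin S$ satisfies $|x_i-x_*|<\rho$, and so $|x_i-\bar x|>R/4$.
\end{proof}

\section{Consensus and leadership on an arbitrary network}\label{any}
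Assumption {\bf (CI)} is not used in this section. We compare \eqref{model} with the scalar linear system
\begin{equation}\label{lin}
\frac d{dt}y_i(t)=\sum_jq_{ij}\big(y_j(t-\tau_{ij})-y_i(t)\big),\qquad i\in V,
\end{equation}
with $q_{ij}$ as in \eqref{q}. For an uncontrolled solution of \eqref{model}, let
$$D(t):=\max_{i,j\in V}\ \max_{t_1,t_2\in[t-\tau,t]}|x_i(t_1)-x_j(t_2)|,$$
and define $D$ in the same way for \eqref{lin}. By Remark \ref{inv}, $D$ is non-increasing.

\begin{Definition}
We call $T>0$ a halving time of \eqref{model}, or of \eqref{lin}, if $D(T)\le D(0)/2$ for all initial data of that system.
\end{Definition}

Non-consensus data that are constant in time show that a halving time satisfies $T>\tau$.

\begin{Theorem}\label{linearization}
Every halving time of \eqref{model} is a halving time of \eqref{lin}. Conversely, assume {\bf (P)} with $\theta_i\equiv1$, and let $T$ be a halving time of \eqref{lin}. Then every uncontrolled solution of \eqref{model} satisfies
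\begin{equation}\label{cons}
D(t)\le D(0)\exp\Big(-\frac{t-T}{(34+16\lambda D(0)^2)\,T}\Big),\qquad t\ge0 .
\end{equation}
In particular, $(25+12\lambda R^2)T$ is a halving time of \eqref{model}.
\end{Theorem}
\begin{proof}
Let $y$ solve \eqref{lin}. Adding a constant, we may assume $y\ge0$. Fix $x'\in\Omega\setminus\{x^\circ\}$ and, for small $\epsilon>0$, solve \eqref{model} with data $x^\circ+\epsilon y_i(\cdot)(x'-x^\circ)$. The solution has the form $x^\circ+\epsilon y_i^\epsilon(t)(x'-x^\circ)$, where $y^\epsilon$ is uniformly bounded and solves \eqref{lin} with coefficients $q_{ij}+O(\epsilon)$. By Gr\"onwall's lemma, $y^\epsilon\to y$ uniformly on bounded intervals. This proves the first assertion.

For the converse, choose $a=x_i(t_1)$ and $a'=x_j(t_2)$, with $t_1,t_2\in[T-\tau,T]$, such that $|a-a'|=D(T)$. Put $\delta=D(0)^2-D(T)^2$ and
\begin{align*}
g(x)&=\lambda|x-a|^2+4\lambda\langle a-a',x-a\rangle\\
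&=2\lambda\big(|x-a'|^2-|a-a'|^2\big)-\lambda|x-a|^2 .
\end{align*}
The point $a'$ lies in the convex hull of the initial opinions. So, every initial opinion $x$ satisfies $|x-a'|\le D(0)$, and hence
$$e^{g(x)}\le e^{2\lambda\delta}\big(1-f_a(x)\big),\qquad\mbox{where } f_a(x):=1-e^{-\lambda|x-a|^2}.$$
Let $y^a$ solve \eqref{lin} with data $f_a(x_l^0(\cdot))$, $l\in V$. By Lemmas \ref{CH} and \ref{comp}, we have $e^{g(x_l(t))}\le e^{2\lambda\delta}(1-y_l^a(t))$ for all $l$ and $t$. Since $g(a)=0$, this gives the first of the inequalities
\begin{equation}\label{two-ineq}
y_i^a(t_1)\le2\lambda\delta,\qquad y_j^{a'}(t_2)\le2\lambda\delta .
\end{equation}
The second follows by exchanging $a$ and $a'$.

Since $|x-a|^2+|x-a'|^2\ge D(T)^2/2$, we have
$$f_a+f_{a'}\ge\kappa:=1-e^{-\lambda D(T)^2/2}.$$
Let $y$ solve \eqref{lin} with data $\min\{\kappa,f_a(x_l^0(\cdot))\}\in[0,\kappa]$. By comparison, $\kappa-y^{a'}\le y\le y^a$. Using \eqref{two-ineq} and the definition of $T$, we find
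$$\kappa-4\lambda\delta\le y_j(t_2)-y_i(t_1)\le\kappa/2 .$$
As $1-e^{-s}\ge s/(1+s)$ for $s\ge0$, it follows that
$$D(0)^2-D(T)^2\ge\frac\kappa{8\lambda}\ge\frac{D(T)^2}{16+8\lambda D(0)^2}.$$
Therefore $D(T)^2\le D(0)^2\exp\big(-1/(17+8\lambda D(0)^2)\big)$. Iterating, and using the monotonicity of $D$, we obtain \eqref{cons}.
\end{proof}

\begin{Remark}
The consensus estimates of \cite{CP,COP,CCP} use the weights only through an upper and a lower bound. Theorem \ref{linearization} cannot be obtained in that way. Already on an undelayed path, changing the weights by a factor $2$, so as to favor the neighbor closer to an endpoint, turns a polynomial consensus time into an exponential one.
\end{Remark}

We now pass from consensus to leadership.

\begin{Theorem}\label{NT}
Assume {\bf (P)} and let $T$ be a halving time of \eqref{model} or of \eqref{lin}. Then there is an agent $k$ such that the direct strategy with $S=\{k\}$ gives \eqref{decay} with
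$$\gamma=\frac{\psi_0}{16KNT}.$$
\end{Theorem}
\begin{proof}
In either case $T$ is a halving time of \eqref{lin}. Let $\tilde Q$ be the generator with rates $q_{ij}/(1+\sigma_i)$. We claim that it satisfies \eqref{osc} with $C=4T$. Given $\phi$, let $g_-\le0\le g_+$ be the minimum and the maximum of $\tilde Q\phi$, and let $y$ solve \eqref{lin} with the constant data $\phi$. The functions $z_i(t)=y_i(t)-\phi_i-g_+(t+\tau)$ satisfy
$$\sum_jq_{ij}\big(z_j(t-\tau_{ij})-z_i(t)\big)-\frac d{dt}z_i(t)=(1+\sigma_i)g_+-(Q\phi)_i\ge0 .$$
So, $z_i\le0$ by Lemma \ref{comp}. Arguing likewise with $g_-$, and recalling that $\tau<T$, we get $2Tg_-\le y_i(T)-\phi_i\le2Tg_+$. Hence
$$\osc\phi\le\tfrac12\osc\phi+2T(g_+-g_-),$$
which is the claim.

Let $\pi$ be invariant for $\tilde Q$ and choose $k$ with $\pi_k\ge1/N$. Lemma \ref{Poisson}(ii), with $g=\mathbf 1_{\{k\}}/(4T)$, gives $\phi\in[0,1]^V$ such that $(\tilde Q\phi)_i\le-1/(4NT)$ for $i\ne k$. Set $b_k=0$ and $b_i=1+\phi_i$ for $i\ne k$. Then
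$$(Qb)_i\le(Q\phi)_i\le-\frac{1+\sigma_i}{4NT}=-\frac{4K\gamma}{\psi_0}(1+\sigma_i),\qquad i\ne k .$$
This implies \eqref{barup}. Since $\gamma\tau\le1$, Lemma \ref{upper} applies.
\end{proof}

\section{One leader under Common Influencer assumption}\label{one}
For fixed delays, Theorem \ref{NT} and the consensus estimate of \cite{COP} give a steering time $O(N^2)$. A more careful choice of the leader gives the optimal order.

\subsection{Choice of the leader}
Let $\pi$ be invariant for $Q$, and let $f_k:=\sum_i\pi_i\chi_{ik}$ be the mass of the audience of agent $k$. These numbers do not depend on the delays, the initial data or the target.

\begin{Theorem}\label{CIupper}
Assume {\bf (CI)} and {\bf (P)}, and let $k$ maximize $f_k$. Then the direct strategy with $S=\{k\}$ gives \eqref{decay} with
$$\gamma=\frac{\psi_0^2}{16K\,(N^{3/2}+\psi_0N\tau)}.$$
\end{Theorem}
\begin{proof}
Let $n_i=\sum_j\chi_{ij}$. By {\bf (CI)},
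$$\sum_lf_l^2=\sum_{i,j}\pi_i\pi_j\sum_l\chi_{il}\chi_{jl}\ge1 ,$$
while $\sum_lf_l=\sum_i\pi_in_i$. Therefore
\begin{equation}\label{load}
f_k\ge\frac1{\sqrt N},\qquad f_k\ge\frac1N\sum_i\pi_in_i .
\end{equation}
Put $\alpha=\psi_0/(N-1)$ and
$$g_i=\frac\alpha2\Big(\chi_{ik}-\frac1{2\sqrt N}-\frac{n_i}{2N}\Big).$$
Then $\osc g\le\alpha$, and $\pi\cdot g\ge0$ by \eqref{load}. Thanks to {\bf (CI)}, Lemma \ref{Poisson} holds with $C=1/\alpha$. It gives $\phi\in[0,1]^V$ with $Q\phi\le g$. Set $b_k=0$ and $b_i=1+\phi_i$ for $i\ne k$. For $i\ne k$,
$$(Qb)_i=(Q\phi)_i-q_{ik}(1+\phi_k)\le g_i-\alpha\chi_{ik}\le-\frac\alpha{4\sqrt N}-\frac{\alpha n_i}{4N}.$$
On the other hand, $\sigma_i\le K\tau n_i/(N-1)$. So, our choice of $\gamma$ ensures
$$\frac{2K\gamma}{\psi_0}\le\frac\alpha{4\sqrt N},\qquad4\gamma\sigma_i\le\frac{\alpha n_i}{4N},\qquad\gamma\tau\le1,$$
and Lemma \ref{upper} applies.
\end{proof}

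\begin{Remark}
The first inequality in \eqref{load} is the lower bound of Naor and Wool \cite{NW} on the load of a quorum system. Note also that the time given by Theorem \ref{CIupper} is linear in $\tau$, while the estimates of \cite{COP} give times exponential in $\tau$. Delays up to order $\sqrt N$ do not change the order of our bound.
\end{Remark}

\subsection{Optimality of the estimate}
\begin{Theorem}\label{CIlower}
Let $\psi$ be an influence function. There are $c>0$ and $N_0$, depending only on $\psi$ and $\Omega$, with the following property. For all $N\ge N_0$ and $\tau\ge0$ there is a system satisfying {\bf (CI)}, with $\psi_{ij}=\psi$ and $\tau_{ij}=\tau$, such that
$$\T(\{k\})\ge c\,(N^{3/2}+N\tau)\qquad\mbox{for every }k\in V .$$
\end{Theorem}
\begin{proof}
Take any $x_*\in\Omega$, $\rho=R/4$ and $\Delta$ as in \eqref{Delta}. Let $p=\lceil2/\Delta\rceil$ and $n=\lceil\sqrt N\rceil$, and assume that $(p+1)n<N$ and $2/N<\Delta/4$. Identify $V$ with $\Z/N\Z$ and consider the residues of
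$$1,2,\dots,pn\qquad\mbox{and}\qquad(p+1)n,\ (p+2)n,\dots,(p+n)n .$$
For each $\delta\in\{0,\dots,N-1\}$ there are $p$ integers $a\in[1,pn]$ such that $a+\delta$ is a multiple of $n$, and these multiples are in the list. Let $A$ be a translate of this set of residues with $0\notin A$. Then $|A|\le(p+1)n$, and each residue is a difference of two elements of $A$ in at least $p$ ways.

Let $\chi_{ij}=1$ if and only if $j-i\in A$. Any two agents have at least $p$ common influencers. We apply Lemma \ref{Poisson} to the rates $\chi_{ij}$, for which the uniform vector is invariant, with $C=1/p$ and $g_i=-\chi_{ik}$. We get $b\in[0,\Delta/2]^V$ such that
$$\sum_j\chi_{ij}(b_j-b_i)+\chi_{ik}=\frac{|A|}N,\qquad i\in V .$$
Thus \eqref{barlow} holds for $S=\{k\}$ and
$$\varepsilon=\frac2N\Big(\frac{N-1}{K|A|}+\tau\Big)^{-1}.$$
Since $\varepsilon\tau\le2/N<\Delta/4$, Lemma \ref{lower} yields
\begin{equation}\label{circ}
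\T(\{k\})\ge\frac\Delta8\Big(\frac{N(N-1)}{K|A|}+N\tau\Big).
\end{equation}
As $|A|\le2(p+1)\sqrt N$, the result follows.
\end{proof}

\begin{Remark}
For large $N$, the proof of \eqref{circ} also applies to the complete graph, where $|A|=N-1$. If $\tau=0$, then $T=(\ln2)/\psi_0$ is a halving time of \eqref{lin} for this graph. So, the factor $N$ in Theorem \ref{NT} is optimal too.
\end{Remark}

\section{A HK-model with non-proportional influences}\label{two}
We now drop {\bf (P)} and allow $m$ leaders, $1\le m\le N$. The relevant quantity is
$$\Lambda=\Lambda(N,m):=\log_2\frac{\ln N}{\ln(2m)} .$$
In particular, $\Lambda(N,1)=\log_2\log_2N$.

\subsection{An upper bound}
We say that $k$ \emph{reaches $i$ within $r$ steps} if there is a chain $k=i_0,\dots,i_l=i$, with $l\le r$, in which each agent hears the preceding one. Part (i) of the next lemma, and the argument, are due to F\"ugger, Nowak and Winkler \cite{FNW}. We repeat the proof to keep track of the constants.

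\begin{Lemma}\label{cover}
Assume {\bf (CI)}. Every agent is reached within $r$ steps from a suitable set $S$ in each of the following cases:

(i) $|S|=1$ and $r=2\log_2\log_2N+3$;

(ii) $|S|\le m$ and $r=\Lambda(N,m)+3$, provided that $m\ge(\log_2N)^2$.
\end{Lemma}
\begin{proof}
By induction on $l$, any $2^l$ agents, with repetitions allowed, are reached within $l$ steps by a single agent. Given $W\subset V$, let $W_k$ be the part of $W$ that $k$ reaches within $l$ steps. Counting $2^l$-tuples gives $\sum_k|W_k|^{2^l}\ge|W|^{2^l}$. So, $|W_k|\ge N^{-2^{-l}}|W|$ for some $k$. We apply this repeatedly, taking as $W$ the set of agents not yet reached.

If $l=\lceil\log_2\log_2N\rceil$, each step at least halves $W$. So, $\lfloor\log_2N\rfloor+1\le2^{l+1}$ agents reach everybody within $l$ steps. They are reached by one agent within $l+1$ steps, and (i) follows.

For (ii), take $l=\lceil\log_2(\ln N/\ln m)\rceil+1\le\Lambda+3$. Each step removes a fraction at least $m^{-1/2}$ of $W$. After $m$ steps, at most $Ne^{-\sqrt m}<1$ agents remain.
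\end{proof}

\begin{Theorem}\label{genupper}
Assume {\bf (CI)} and let $S$ and $r$ be as in Lemma \ref{cover}. Then the direct strategy gives $|x_i(t)-\bar x|\le2Re^{-\gamma(t-t_0)}$ for all $i\in V$ and $t\ge t_0$, with
$$\gamma=\frac K{1+2K\tau}\Big(\frac{\psi_0}{2K(N-1)}\Big)^r .$$
\end{Theorem}
\begin{proof}
Let $\xi=\psi_0/(2K(N-1))$ and $b_i=1-\xi^{l_i}$, where $l_i\le r$ is the least number of steps from $S$ to $i$. Then $b_i=0$ on $S$ and $1/2\le b_i\le1$ elsewhere. Denote by $c_{ij}(t)$ the coefficient of $x_j(t-\tau_{ij})-x_i(t)$ in \eqref{model}, so that $\sum_jc_{ij}\le K$. Each $i\notin S$ hears some $j$ with $l_j=l_i-1$. Hence
$$\sum_jc_{ij}(b_j-b_i)\le K\xi^{l_i}-\frac{\psi_0}{N-1}\xi^{l_i-1}=-K\xi^{l_i}\le-K\xi^r .$$
Since $\gamma\tau\le1$, it follows that
$$\sum_jc_{ij}\big(b_je^{\gamma\tau_{ij}}-b_i\big)\le-K\xi^r+2K\gamma\tau=-\gamma\le-\gamma b_i .$$
Now apply Lemma \ref{comp}, with $s=t_0$, to $\langle x_i(t)-\bar x,v\rangle-2Rb_ie^{-\gamma(t-t_0)}$, for each unit vector $v$.
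\end{proof}

\subsection{A superpolynomial lower bound}
Theorem \ref{genupper} loses a factor of order $N$ at each step away from the leaders. This loss really occurs as soon as two non-proportional influence functions are available.

\begin{Theorem}\label{genlower}
Let $\psi,\tilde\psi$ be influence functions such that $\zeta(x):=\tilde\psi(x,x)/\psi(x,x)$ is not constant on $\Omega$. There is $\Lambda_0$, depending only on $\psi,\tilde\psi$ and $\Omega$, with the following property. If $\Lambda=\Lambda(N,m)\ge\Lambda_0$ and $\tau\ge0$, there is a system with $N$ agents satisfying {\bf (CI)}, with $\psi_{ij}\in\{\psi,\tilde\psi\}$ and $\tau_{ij}=\tau$, such that
$$\T(S)\ge(1+\tau)\,N^{\Lambda-2\log_2\Lambda-11}\qquad\mbox{whenever }|S|\le m .$$
\end{Theorem}

Let us first describe the idea. Each agent carries a list of sets of colors. Whichever leaders are chosen, some color $c$ appears in none of their lists. Following information backwards along a link moves $c$ down the list by at most one place, and no leader can be heard until $c$ has reached the end. The network also contains long chains of heavy links that compare $\zeta$ with a sequence of thresholds. Near a suitable opinion, these chains put $c$ back at the top of the list, almost $N$ times faster than the remaining links push it down.

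\begin{proof}
{\bf Step 1. Parameters.} Let \eqref{const} hold for both $\psi$ and $\tilde\psi$, and set
$$r=\lfloor\Lambda-2\log_2\Lambda\rfloor-6,\qquad n=2^{r+1}m,\qquad G=(2n)^{2^{r+1}},\qquad P=G^{10}\ln N .$$
The function $\ln\zeta$ has a Lipschitz constant $L'$ on $\Omega$, and its range contains an interval $[\alpha,\alpha+\nu]$ with $0<\nu\le1$. Let $\beta=\nu/(8n)$, $\rho=\min\{R/4,\beta/L'\}$, and let $\Delta$ be as in \eqref{Delta}. Then $1/\beta=O(n)$ and $1/\Delta=O(n^2)$, whereas $G\ge2^{2^{r+1}}n^2$. Also, $r\le\Lambda\le\log_2\log_2N$. So, for $\Lambda_0$ large, we have $r\ge5$, $m<N$ and
\begin{equation}\label{large}
G\ge8\max\Big\{n,\frac1\beta,\frac1\Delta,\frac K{\psi_0}\Big\},\qquad(\ln N)^{2r}\le N,\qquad N>\frac K{\min\{1,\psi_0\}} .
\end{equation}
Since $2n\le(2m)^{r+2}$, we have $\ln G\le(r+2)2^{r+1-\Lambda}\ln N$. Moreover, $20r(r+2)2^{r+1}\le\Lambda^22^{r+6}\le2^\Lambda$. Thus $G^{20r}\le N$ and $P^{2r}\le N^2$. In particular, $P^2\le N$.

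Let $\ell$ be the largest integer such that $E:=e^{\beta\ell}\le N/P$. Then $\ell\ge3$, $E\ge N/(2P)$ and $3n\ell\le G^2\ln N$. Consequently,
\begin{equation}\label{eta}
\eta:=\frac{3n\ell}E\le\frac{P^2}N\le1,\qquad\eta^r\le N^{2-r}.
\end{equation}
Finally, let $B=\lceil G^6E\rceil$ and $B_s=\lceil e^{\alpha+8s\beta}B\rceil$ for $s=1,\dots,n$, and let $B^*$ be the largest of these integers. The numbers $e^{\alpha+8s\beta}$ are values of $\zeta$, so they lie in $[\psi_0/K,K/\psi_0]$. By \eqref{large},
\begin{equation}\label{Bs}
e^{\alpha+8s\beta}B\le B_s\le e^{\alpha+(8s+1)\beta}B,\qquad B^*+3\le G^7E .
\end{equation}

{\bf Step 2. The network.} A \emph{label} is a list $v=(v_0,\dots,v_r)$ of subsets of the set of colors $\{1,\dots,n\}$, with $|v_l|\le2^l$. There are at most $\prod_l(n+1)^{2^l}\le G$ labels. We write $u\to v$ if $v_l\subset u_{l+1}$ for all $l<r$. For a color $s$, we put
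$$v^s:=(\{s\},v_0,\dots,v_{r-1}).$$
This is a label, and $v^s\to v$.

A \emph{type} is a triple $(v,s,p)$, where $v$ is a label, $s$ is a color and $p$ is an integer with $|p|<\ell$. For $p=\pm\ell$ we use the conventions
\begin{equation}\label{ends}
(v,s,\ell):=(v,s+1,0),\qquad(v,s,-\ell):=(v^s,1,0),
\end{equation}
where the color $n+1$ means $1$. There are at most $2n\ell G\le G^3\ln N$ types, and $(B^*+3)G^3\ln N\le PE\le N$. So, we can distribute the $N$ agents among the types, with at least $B^*+3$ in each. In each type we select $B^*$ \emph{speakers} and three other agents, called \emph{delegates}. An agent $i$ of type $(v,s,p)$ hears exactly the following agents:
\begin{itemize}
\item[(a)] $B$ speakers of type $(v,s,p+1)$, through $\tilde\psi$;
\item[(b)] $B_s$ speakers of type $(v,s,p-1)$, through $\psi$;
\item[(c)] all delegates $j\ne i$ of the types $(u,1,0)$ with $u\to v$, through $\psi$.
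\end{itemize}
Since $\ell\ge3$, these three groups are disjoint and do not contain $i$. For pairs with $\chi_{ij}=0$ we put $\psi_{ij}=\psi$.

Given two agents with labels $v$ and $v'$, the label $u=(\emptyset,v_0\cup v_0',\dots,v_{r-1}\cup v_{r-1}')$ satisfies $u\to v$ and $u\to v'$. One of the three delegates of type $(u,1,0)$ differs from both agents. So, {\bf (CI)} holds.

{\bf Step 3. A missing color.} Let $|S|\le m$. The labels of the leaders contain at most $m(2^{r+1}-1)<n$ colors. Fix a color $c$ that appears in none of them. Let $\kappa(v)$ be the least $l<r$ with $c\in v_l$, and $\kappa(v)=r$ if there is none. Then
\begin{equation}\label{kappa}
\kappa(v^c)=0,\qquad\kappa(u)\le\kappa(v)+1\quad\mbox{if }u\to v .
\end{equation}
If an agent with label $v$ hears a leader with label $u$, then $u=v$ or $u\to v$. In both cases $\kappa(v)=r$.

Choose $x_*\in\Omega$ with $\ln\zeta(x_*)=\alpha+(8c-4)\beta$. Let $x\in\Omega$ satisfy $|x-x_*|\le\rho$, so that $|\ln\zeta(x)-\ln\zeta(x_*)|\le\beta$. After division by $\psi(x,x)$, the groups (a) and (b) have total weights $W_+=\zeta(x)B$ and $W_-=B_s$. By \eqref{Bs},
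\begin{equation}\label{bias}
W_+\ge e^\beta W_-\quad\mbox{if }s<c,\qquad W_-\ge e^\beta W_+\quad\mbox{if }s\ge c .
\end{equation}
In both cases, $|W_+-W_-|\ge\beta B\psi_0/K\ge G^4E$.

{\bf Step 4. The barrier.} For $|p|\le\ell$, define
$$h(s,p)=\begin{cases}(c-s+1)(\ell+1)+e^{-\beta p}-p,&s<c,\\ \ell+1+e^{\beta p}+p,&s=c,\\ E+\ell+p,&s>c.\end{cases}$$
We claim that, for $|p|<\ell$,
\begin{equation}\label{drift}
W_+\big(h(s,p+1)-h(s,p)\big)+W_-\big(h(s,p-1)-h(s,p)\big)\le-G^4E .
\end{equation}
Indeed, by \eqref{bias}, the linear part of $h$ contributes $-|W_+-W_-|$. The exponential part contributes $e^{-\beta p}(e^\beta-1)(W_--e^{-\beta}W_+)\le0$ if $s<c$, and $e^{\beta p}(e^\beta-1)(W_+-e^{-\beta}W_-)\le0$ if $s=c$.

From the definition of $h$ and \eqref{eta}, we also have
\begin{equation}\label{hprop}
\begin{gathered}
0\le h\le E+3n\ell\le2E,\qquad h(1,0)=c(\ell+1)+1\le\eta E,\\
h(s,\ell)\ge h(s+1,0)\ \mbox{ for all }s,\qquad h(s,-\ell)\ge E\ \mbox{ for }s\ne c .
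\end{gathered}
\end{equation}
For an agent $i$ of type $(v,s,p)$, with $|p|<\ell$, we set
$$b_i=\omega(v)h(s,p),\qquad\omega(v):=\frac\Delta{4E}\,\eta^{r-\kappa(v)} .$$
Then $0\le b_i\le\Delta/2$. By \eqref{kappa} and \eqref{hprop}, an agent $j$ of type $(u,1,0)$ satisfies
\begin{equation}\label{entry}
b_j\le\omega(v)E\quad\mbox{if }u\to v,\qquad b_j\le\frac\Delta4\eta^r\quad\mbox{if }u=v^c .
\end{equation}

{\bf Step 5. Verification of \eqref{barlow}.} Let $i$ have type $(v,s,p)$, and let $\Sigma$ be the left-hand side of \eqref{barlow} divided by $\psi(x,x)$.

By \eqref{ends}, \eqref{hprop} and \eqref{entry}, the speakers $j$ in (a) and (b) satisfy $b_j\le\omega(v)h(s,p\pm1)$, with one possible exception. This is the group (b) when $s=c$ and $p-1=-\ell$, and there the excess is at most $\Delta\eta^r/4$ for each of fewer than $N$ speakers. So, by \eqref{drift}, the terms $b_j-b_i$ coming from (a) and (b) contribute at most $-G^4E\omega(v)+N\Delta\eta^r/4$ to $\Sigma$. Those coming from (c) contribute at most $3GE\omega(v)$, by \eqref{entry}.

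The terms $\mathbf 1_S(j)$ contribute at most $mK/\psi_0\le G^2$. By Step 3 they vanish unless $\kappa(v)=r$, and in that case
$$(G^4-3G)E\omega(v)=(G^4-3G)\frac\Delta4\ge G^2 .$$
Therefore, in all cases,
$$\Sigma\le\frac\Delta4N\eta^r\le\frac\Delta4N^{3-r}.$$
Take $\varepsilon=\Delta N^{4-r}/(4(1+\tau))$, so that $\varepsilon\tau<\Delta/4$. By \eqref{large}, the right-hand side of \eqref{barlow} is at least
$$\varepsilon(1+\psi_0\tau)\ge\frac\Delta4N^{4-r}\min\{1,\psi_0\}>K\,\frac\Delta4N^{3-r}.$$
Thus \eqref{barlow} holds, and Lemma \ref{lower} gives $\T(S)\ge(1+\tau)N^{r-4}$. Since $r-4\ge\Lambda-2\log_2\Lambda-11$, the proof is complete.
\end{proof}

\begin{Remark}
Graphs satisfying {\bf (CI)} without short cycles were constructed in \cite{AHLNVW} from a theorem of Haight \cite{Haight}. However, no property of the graph alone can yield Theorem \ref{genlower}. If $\tilde\psi$ is replaced by $\psi$ in the network above, Theorem \ref{CIupper} provides a leader with steering time $O(N^{3/2}+N\tau)$. The function $\tilde\psi$ may be an arbitrarily small perturbation of $\psi$, although $N$ must then be very large.

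For fixed $\tau>0$, the systems of Theorem \ref{genlower} have a halving time $O(N)$, by the proof of \cite[Theorem 3.1]{COP}. So, without {\bf (P)}, Theorem \ref{NT} fails even if $NT$ is replaced by any polynomial in $N$ and $T$.
\end{Remark}

\section{The dichotomy}\label{dich}
Fix $d$, $\Omega$, $M$ and a finite nonempty family $\Psi$ of influence functions. Let
$$\T_\Psi(N,m,\tau):=\sup\ \min_{|S|\le m}\T(S),$$
where the supremum is over all systems with $N$ agents that satisfy {\bf (CI)}, $\psi_{ij}\in\Psi$ and $\tau_{ij}\le\tau$. We can now collect our estimates.

\begin{Theorem}\label{main}
The following bounds hold for large $N$, uniformly in $\tau\ge0$.

(i) If the functions $x\mapsto\psi(x,x)$, $\psi\in\Psi$, are proportional to each other on $\Omega$, there are constants $c,C>0$ such that
$$c\,(N^{3/2}+N\tau)\le\T_\Psi(N,1,\tau)\le C\,(N^{3/2}+N\tau).$$

(ii) Otherwise,
$$N^{(1-o(1))\log_2\log_2N}\le\frac{\T_\Psi(N,1,\tau)}{1+\tau}\le N^{(2+o(1))\log_2\log_2N},$$
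and, if $(\log_2N)^2\le m=N^{o(1)}$,
$$\T_\Psi(N,m,\tau)=(1+\tau)\,N^{(1+o(1))\Lambda(N,m)} .$$
Moreover, in case (ii), for fixed $\tau$ and $1\le m(N)\le N$, the time $\T_\Psi(N,m(N),\tau)$ is bounded by a power of $N$ if and only if $\liminf_{N\to\infty}\ln m(N)/\ln N>0$.
\end{Theorem}
\begin{proof}
Since $\Psi$ is finite, the constants in \eqref{const} can be chosen independently of the system. In case (i) every system satisfies {\bf (P)}, and we apply Theorems \ref{CIupper} and \ref{CIlower}.

In case (ii) the lower bounds follow from Theorem \ref{genlower}, because $\Lambda(N,m)\to\infty$ when $m=N^{o(1)}$. Theorem \ref{genupper} gives
$$\T(S)\le t_0+\frac{\ln8}\gamma\le C(1+\tau)\Big(\frac{2KN}{\psi_0}\Big)^r,$$
with $S$ and $r$ as in Lemma \ref{cover}. This proves the upper bounds. If the lower limit in the statement is positive, then $\Lambda$ is bounded and $m\ge(\log_2N)^2$ for large $N$, so the last estimate is polynomial in $N$. If it is zero, then $\Lambda\to\infty$ along a subsequence, and Theorem \ref{genlower} excludes every polynomial bound.
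\end{proof}

\begin{Remark}
The lower bounds do not use the speed limit $M$, but they do use the constraint that the leaders stay in $\Omega$. For a single leader in case (ii), we do not know the exact constant, between $1$ and $2$, in the exponent.
\end{Remark}

\end{document}
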